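# Random spanning trees from subsampled neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning methods on large graphs often limit their cost by letting each node look at only $q$ random neighbors. Sampling edges by effective resistance has much stronger guarantees, but it depends on the whole graph. We ask whether the second kind of sample can be found inside the first. We show that on every connected weighted graph with $n$ nodes, the $q$-neighbor subsample contains all but $(1+o(1))\,n/q$ edges, in expectation, of an exactly distributed random spanning tree. These edges can be identified from the subsample alone, and the constant 1 is optimal. As a consequence, the minimax number of mistakes in online node labeling from the subsample is $(\frac12+o(1))\big(K\log_2(n/K)+n/q\big)$, where $K$ bounds the resistance-weighted cut of the labeling.

## 1 Introduction

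In large networks, a few nodes of very high degree can dominate the cost of a local computation. Huang et al. (2025) call these nodes *influencers*, and speed up PageRank-based node labeling by letting each of them use at most $q$ random neighbors. They treat this rule as a cheap substitute for sampling edges by effective resistance, and support the substitution with an empirical correlation between degrees and resistances.

In this work, we ask whether the relation can be made exact: *does the neighbor subsample already contain a resistive sample, and can we extract it without seeing the rest of the graph?*

The resistive sample we look for is a random spanning tree. It includes each edge with probability equal to its weight times its effective resistance, and its cut size governs the difficulty of online node labeling (Cesa-Bianchi et al., 2013). We cannot hope for the whole tree, since the subsample may miss bridges. The question is how many edges must be given up if the remaining ones are to belong to a tree with exactly the right distribution.

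**Contributions.** We run Wilson's cycle-popping algorithm on the subsample, and stop each influencer at a random point shortly before its list runs out.

- We show that the resulting forest extends to an exact random spanning tree, with at most $n/(q-O(\sqrt{q\log q}))$ edges missing in expectation. No assumption is made on degrees, weights or expansion (Theorem 3.1).
- We show that the leading constant cannot be improved, even with knowledge of the whole graph (Proposition 3.2).
- For unweighted graphs, we give a version that misses at most $4n/q$ edges in expectation for every $q$, in time $O(nq^3)$ regardless of the number of edges (Theorem 3.3).
- We determine the minimax mistake bound for online node labeling from the subsample, including both leading constants (Theorems 5.2 and 5.3).

### 1.1 Related works

#### 1.1.1 Applications

**Online node prediction.** Herbster et al. (2008) bound mistakes by the cut size of a spanning tree times a logarithm. Cesa-Bianchi et al. (2013) use a random spanning tree of a known weighted graph, and show that its expected cut size characterizes the number of mistakes up to logarithmic factors. Zhou et al. (2023) and Huang et al. (2025) use local push methods and state regret bounds against a quadratic smoothness class. We use the benchmark of Cesa-Bianchi et al., so our bounds are not directly comparable with those regret bounds.

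**Sparsification.** Resistive sampling was introduced by Spielman & Srivastava (2008). Lee (2014) uses degree-based sampling to sparsify unweighted graphs in sublinear time, with an additive error and factors polylogarithmic in $n$.

#### 1.1.2 Primary tool

**Random $q$-out subgraphs.** For unweighted graphs, Holm et al. (2019) show that the subsample leaves $O(n/q)$ edges between its components when $q\ge C\log n$. Chen & Chen (2026) extend this to all $q\ge2$. These results concern connectivity and do not address the distribution of a tree. Like Chen & Chen, we charge the neighbors of a distinguished node to its own component.

The closest result is that of Mészáros & Peled (2026). For unweighted graphs whose minimum degree tends to infinity, they couple the uniform spanning tree with the 1-out subgraph so that the two differ in $o(n)$ edges. We allow arbitrary degrees and weights, and obtain the optimal dependence on $q$.

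**Cycle popping.** The underlying algorithm is due to Wilson (1996); see also Propp & Wilson (1998). Maintaining an exact conditional distribution throughout a run is the idea of the randomness recycler (Fill & Huber, 2000). Forests produced by killed walks, and their law given the roots, are studied by Avena & Gaudillière (2018). Section 2.1 adapts these ideas. What is new is the stopping rule and the count of its roots. The rule uses an exponential tilt, in the spirit of the random shifts of Miller et al. (2013).

## 2 Using spanning trees for node labeling

**Notation.** Let $G=(V,E,w)$ be a connected simple graph with $V=\{1,\dots,n\}$ and positive weights. Put $d_v=\sum_u w_{uv}$ and $P(v,u)=w_{uv}/d_v$. An *influencer* is a node with more than $q$ neighbors.

A *random spanning tree* $T$ is drawn with probability proportional to $\prod_{e\in T}w_e$. By Kirchhoff's formula, $\Pr(e\in T)=w_er_e$, where $r_e$ is the effective resistance. For a labeling $y\in\{-1,1\}^V$, let $\mathrm{cut}_S(y)$ be the number of edges of $S$ whose endpoints disagree. The *resistance-weighted cut* is
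$$\Phi(y)=\mathbb E\,\mathrm{cut}_T(y)=\sum_{uv\in E:\ y_u\ne y_v}w_{uv}r_{uv}.$$

**Definition ($q$-subsample).** Each node $v$ independently draws $q$ neighbors without replacement, each draw being proportional to weight. A node with at most $q$ neighbors draws all of them. It reports the ordered list, the weights of the listed edges, and $d_v$.

In an unweighted graph, each list consists of uniformly random neighbors. An influencer can be recognized because its listed weights sum to less than $d_v$.

**Simple baseline: widely separated weights.** Suppose that all ratios between weights become extreme. Then $T$ is the maximum spanning tree, and each node lists its $q$ heaviest edges. If a set has at most $q$ nodes, the heaviest edge leaving it is listed and belongs to $T$. Merging along such edges therefore recovers all but $n/(q+1)$ edges of $T$. Merging arguments of this kind appear in Lotker et al. (2005).

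For general weights there is no such local test, because the probability that an edge belongs to $T$ depends on the entire graph.

### 2.1 Cycle popping

Give each node $v$ an independent *stack* $X_{v,1},X_{v,2},\dots$ of independent draws from $P(v,\cdot)$. Also give it a *depth* $\tau_v\in\{0,1,\dots,\infty\}$, the number of entries it may use. Whether $\tau_v\le c$ must be determined by $X_{v,1},\dots,X_{v,c}$ and by random choices made in advance, independently of the stacks. We always set $\tau_1=0$.

> **Algorithm 1** Pop$(\tau)$
>
> 1. Set $R=V$, $F=\emptyset$, and $c_v=0$ for all $v$.
> 2. While some $v\in R$ has $c_v<\tau_v$:
>    - Choose such a $v$, remove it from $R$, and add the arrow $v\to X_{v,c_v+1}$ to $F$.
>    - If this closes a directed cycle, *pop* it: delete its arrows and, for each node $u$ on it, increase $c_u$ by one and return $u$ to $R$.
> 3. Return $F$ and $R$.

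After each step, $F$ is a forest directed toward the set $R$ of *roots*. For $v\in R$, let $F_v$ be the node set of its tree. If every depth other than $\tau_1$ is infinite, this is Wilson's algorithm.

The *history* of a run records the advance random choices, the node chosen at each step, and the cycle popped at that step, if any. It does not record the arrows currently in $F$. Write $G/R$ for the graph with the nodes of $R$ identified.

**Lemma 2.1 (Order independence).** *Algorithm 1 terminates almost surely, and reads no more entries than Wilson's algorithm rooted at node 1. Its output does not depend on the order in which nodes are chosen. If $v$ is not a root of the output, raising $\tau_v$ does not change the output.*

**Lemma 2.2 (Conditional law).** *Suppose that each chosen node is a function of the history. At any almost surely finite stopping time of the history, $F$ is conditionally a random spanning tree of $G/R$. In particular, for $v\in R$,*
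$$\Pr(u\in F_v\mid\text{history})=h_v(u),$$
*where $h_v(u)$ is the probability that the random walk from $u$ first meets $R$ at $v$.*

**Lemma 2.3 (Containment).** *The output can be coupled with a random spanning tree $T$ of $G$ so that $F\subseteq T$. Then $|T\setminus F|=|R|-1$.*

Thus every choice of depths yields part of an exact tree. The task is to find depths that fit inside the subsample and leave few roots.

## 3 Resistive sampling inside the subsample

**Theorem 3.1 (Weighted graphs).** *Let $q\ge400$ and $s=\lceil2\sqrt{q\ln q}\,\rceil$, so that $4s<q$. There is a randomized algorithm that sees only the $q$-subsample and returns a forest $F$ of listed edges, with the following property. For every $G$, the subsample and $F$ can be coupled with a random spanning tree $T$ of $G$ so that*
$$F\subseteq T\quad\text{almost surely},\qquad \mathbb E|T\setminus F|\le\frac{n}{q-4s}.$$

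The bound is $(1+o(1))\,n/q$ as $q\to\infty$, uniformly over graphs. Returning the empty forest for bounded $q$ gives $O(n/q)$ for all $q\ge1$. The algorithm also knows how many edges are missing, since it can count its roots.

**Proposition 3.2 (Optimality).** *Let $n\ge4q$. There are weighted graphs on which, with probability arbitrarily close to one, every spanning tree has at least $\lfloor n/(q+1)\rfloor-1$ unlisted edges. There is also an unweighted tree with at least $\frac14(\lfloor n/(2q)\rfloor-1)$ unlisted edges in expectation.*

To first order, general weights therefore cost no more than the baseline of Section 2.

**Theorem 3.3 (Unweighted graphs).** *For unweighted $G$ and every $q\ge1$, the conclusion of Theorem 3.1 holds with $\mathbb E|T\setminus F|\le4n/q$, by an algorithm with worst-case running time $O(nq^3)$.*

In particular, $O(n/\epsilon)$ adjacency-list probes suffice to sample a uniform spanning tree with at most $\epsilon n$ edges missing in expectation.

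**The choice of sampling rule.** Each of the following nearby rules loses a linear number of edges for fixed $q$.

- The offline rule analyzed by Huang et al. keeps an influencer's edge $uv$ with probability $q/\max\{d_u,d_v\}$. On a star it keeps only $q$ edges on average. It matters that an edge is available when *either* endpoint lists it.
- Drawing $q$ neighbors uniformly fails on a complete graph with a very heavy perfect matching. The tree contains nearly all of the matching, while the sample contains $O(q)$ of its edges on average.
- Drawing $q$ neighbors by weight *with* replacement fails on the same graph, because it sees almost nothing but the matching.

## 4 Cycle popping with capped stacks

A list can be expanded into the beginning of a stack. Suppose that $v$ lists $u_1,u_2,\dots$, and that the entries generated so far take exactly the values $u_1,\dots,u_j$. Let the next entry be $u_i$ with probability $P(v,u_i)$ for $i\le j$, and $u_{j+1}$ with the remaining probability. Since $u_{j+1}$ is a weighted draw from the unused neighbors, the entries are independent with law $P(v,\cdot)$.

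Let $N_v(\ell)$ be the position at which the $\ell$-th distinct value first appears. The subsample supplies the stack of an influencer up to position $N_v(q)$, and the whole stack of any other node. Later entries, drawn independently, are used only in the analysis.

> **Algorithm 2** CappedPop$(q)$
>
> 1. Set $s=\lceil2\sqrt{q\ln q}\,\rceil$ and $\theta=s/(2q)$.
> 2. Each influencer $v\neq1$ independently draws a *cap* $\ell_v\in\{q-s,\dots,q\}$, with probabilities $\pi_\ell\propto e^{\theta\ell}$. Set $\tau_v=N_v(\ell_v)$.
> 3. Set $\tau_1=0$, and $\tau_v=\infty$ for all remaining nodes.
> 4. Return Pop$(\tau)$.

The smallest cap is very unlikely, and consecutive caps have almost the same probability. Consequently, most roots would remain roots if their cap were raised by one. A root survives such a raise only if its next draws all fall in its own tree, and we show that this forces the tree to have about $q$ nodes or more. The trees are disjoint, so there are at most about $n/q$ roots.

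### 4.1 Analysis

The appendices contain all proofs. For a root $v$, define
$$\alpha_v=\sum_uP(v,u)\big(1-h_v(u)\big),\qquad \sigma_v=\sum_{u\in V}h_v(u).$$
Given the history, $\alpha_v$ is the probability that a fresh arrow from $v$ leaves $F_v$, and $\sigma_v$ is the expectation of $|F_v|$.

Fix an influencer $v\ne1$. For $q-s\le\ell\le q+1$, let $A_\ell$ be the event that $v$ ends as a root when its cap is set to $\ell$, with all stacks and all other caps unchanged. By Lemma 2.1, $A_{\ell+1}\subseteq A_\ell$. Put $a_\ell=\Pr(A_\ell)$.

Let $m_\ell$ be the $P(v,\cdot)$-mass of the neighbors that are not among the first $\ell$ distinct values in the stack of $v$. In the next two lemmas, $\alpha_v$ and $F_v$ refer to the output with cap $\ell$.

**Lemma 4.1 (Raising a cap).** *For $q-s\le\ell\le q$,*
$$a_\ell-a_{\ell+1}\ \ge\ \mathbb E\Big[\mathbf 1_{A_\ell}\,\frac{\alpha_v}{\alpha_v+m_\ell}\Big].$$

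**Lemma 4.2 (Roots of small trees are unstable).** *For $q-s\le\ell\le q$,*
$$\mathbb E\big[\mathbf 1_{A_\ell}\,(q-2s-|F_v|)\big]\ \le\ 3q\,(a_\ell-a_{\ell+1})+\frac2q .$$

The weights do not appear in Lemma 4.2. Averaging it over the cap and summing by parts gives
$$\Big(q-\frac72s\Big)\Pr(v\in R)\ \le\ \mathbb E\big[\mathbf 1_{v\in R}\,|F_v|\big]+\frac5q. \tag{1}$$
Theorem 3.1 follows by summing (1) over $v$.

## 5 Applications

In this section, $F$ is the forest of Theorem 3.1 or 3.3, and $\delta=\mathbb E|T\setminus F|$. Probabilities include the randomness of the subsample.

### 5.1 Resistances and label smoothness

**Corollary 5.1.** *Every edge satisfies $\Pr(e\in F)\le w_er_e$, and*
$$\sum_{e\in E}\big(w_er_e-\Pr(e\in F)\big)=\delta .$$
*For every fixed labeling $y$, we have $\mathbb E\,|\mathrm{cut}_F(y)-\Phi(y)|\le\sqrt{\Phi(y)}+\delta$.*

Huang et al. compare sparsifiers through the proportion of retained edges that join different labels. For resistive sampling, the corresponding quantity is $\Phi(y)/(n-1)$. The corollary estimates it from the neighbor subsample with expected error $O(1/q+1/\sqrt n)$, without computing any resistance.

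### 5.2 Online node labeling (ONL)

A graph and a labeling $y$ are fixed, and the learner receives the $q$-subsample. The nodes then arrive in any order. The learner predicts each label, possibly at random, before it is revealed.

We use the standard randomized halving approach (see Cesa-Bianchi et al., 1997), with the following prior $\nu$ on labelings. Give each root of $F$ a fair sign. Draw $k\in\{0,\dots,|F|\}$ with probability proportional to $1/((k+1)(k+2))$, and let the label change across exactly $k$ uniformly chosen edges of $F$.

In each round, let $p$ be the posterior probability that the current label is $+1$. Predict $-1$ with probability $\min\{1,\frac12\log_2(1/p)\}$, and $+1$ otherwise.

**Theorem 5.2.** *For every graph, labeling and order, with $\Phi=\Phi(y)$,*
$$\mathbb E[\text{mistakes}]\le\frac12\Big(\Phi\log_2\frac{en}{\Phi}+2\log_2(\Phi+2)+1+\delta\Big),$$
*where the first term is zero if $\Phi=0$.*

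Let $M(n,K,q)$ be the minimax expected number of mistakes over learners that receive the $q$-subsample. The worst case is taken over weighted graphs on $n$ nodes, labelings with $\Phi(y)\le K$, and orders.

**Theorem 5.3.** *If $K\ge2$ and $n\ge\max\{8K,2(q+1)\}$, then*
$$M(n,K,q)\ge\frac12\left(\big(\lfloor K\rfloor-2\big)\Big\lfloor\log_2\min\Big\{q,\frac n{8K}\Big\}\Big\rfloor+\Big\lfloor\frac n{q+1}\Big\rfloor-2\right).$$
*Consequently, when $K$, $q$, $n/K$ and $n/q$ all tend to infinity,*
$$M(n,K,q)=\Big(\frac12+o(1)\Big)\Big(K\log_2\frac nK+\frac nq\Big).$$

The first term is already paid on a known path, so the worst-case price of subsampling is the additive term $n/(2q)$. The result uses both sharp features of Theorem 3.1. Exact containment gives the constant in the first term, and the root count gives the constant in the second.

## 6 Discussion

A neighbor subsample contains almost all of a resistive sample, on every graph. The part that is lost is, to first order, no larger than what missing bridges already force in the worst case.

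**Computation.** Theorem 3.1 limits how much of the graph is read. The running time of its algorithm is at most that of Wilson's algorithm, up to the cost of generating stack entries, and can be large when weights are widely separated. We obtain a cost per node independent of the graph only in the unweighted case. The learner also stores the forest, so its memory grows with $n$.

**The remaining gap.** We do not know whether $n/(q-4s)$ can be replaced by $n/(q+1)$ for every $q$. We also do not know the optimal constant for unweighted graphs.

**Extension to directed chains.** The proof of (1) does not use reversibility. For any irreducible Markov chain, Algorithm 2 returns a forest with the same bound on its expected number of roots. Given the roots, its law is proportional to the product of its transition probabilities. Reversibility is used to place this forest inside a random spanning tree.

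## References

- L. Avena and A. Gaudillière. Two applications of random spanning forests. *J. Theoret. Probab.*, 2018.
- R. Burton and R. Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. *Ann. Probab.*, 1993.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. *J. ACM*, 1997.
- N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.
- Yanyu Chen and Yu Chen. Two choices suffice: $k$-out sampling leaves $O(n/k)$ intercomponent edges for $k\ge2$. arXiv:2610.42067, 2026.
- J. Fill and M. Huber. The randomness recycler: a new technique for perfect sampling. *FOCS*, 2000.
- M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. *NIPS*, 2008.
- J. Holm, V. King, M. Thorup, O. Zamir and U. Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. *FOCS*, 2019.
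- Y. Huang, E. Luo, R. Babanezhad and Y. Sun. Fast online node labeling with graph subsampling. arXiv:2503.16755, 2025.
- Y. T. Lee. Probabilistic spectral sparsification in sublinear time. arXiv:1401.0085, 2014.
- Z. Lotker, B. Patt-Shamir, E. Pavlov and D. Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. *SIAM J. Comput.*, 2005.
- R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 2003.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- A. Mészáros and Y. Peled. Product approximations for uniform spanning trees and determinantal processes. arXiv:2610.11554, 2026.
- G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- J. Propp and D. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms*, 1998.
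- D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *STOC*, 2008.
- D. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
- B. Zhou, Y. Sun and R. Babanezhad. Fast online node labeling for very large graphs. *ICML*, 2023.

## A Proofs from Section 2

We use the following published results.

**(W)** (Wilson, 1996; Lyons & Peres, 2016, §4.1.) Give every node except a sink a stack of arrows, and repeatedly remove a directed cycle formed by top entries. For fixed stacks, either every order of removal continues forever, or every order removes the same finite set of entries. For random-walk stacks on a connected graph, the second case holds almost surely. In a random spanning tree, the path from $u$ to a fixed node has the law of the loop erasure of the walk from $u$ stopped at that node.

**(D)** Orient the edges arbitrarily. The *star* of $v$ is the vector in $\mathbb R^E$ with entries $\pm\sqrt{w_e}$ on the edges at $v$, signed by orientation, and zero elsewhere. The random spanning tree is the determinantal measure of the orthogonal projection onto the span of the stars (Burton & Pemantle, 1993; Lyons & Peres, 2016, §4.2). For subspaces $H\subseteq H'$ of $\mathbb R^E$, samples from the two determinantal measures can be coupled so that the first is contained in the second (Lyons, 2003).

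**Proof of Lemma 2.1.** Every pop in Algorithm 1 is a legal removal for the untruncated stacks with sink 1. By (W), there are finitely many pops, and they use only entries that Wilson's algorithm removes. A step without a pop decreases $|R|$, so the algorithm terminates. The bound on the entries read follows as well.

Next, add a new sink. Whenever $\tau_v<\infty$, redirect entry $\tau_v+1$ of the stack of $v$ to it. The pops are legal removals for these stacks too. At termination, the top entries are $F$ together with arrows from $R$ to the sink, and they contain no cycle. Order independence follows from (W).

Finally, a completed run that ends with $v\notin R$ is still a completed run when $\tau_v$ is raised. ∎

**Proof of Lemma 2.2.** For a set $f$ of arrows, let $W(f)=\prod_{(a\to b)\in f}P(a,b)$. We show by induction on the number of steps that, given the history, $F$ has law proportional to $W$ on the forests directed toward $R$. Initially $R=V$, and the only such forest is empty.

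Suppose that $v\in R$ is chosen. Its eligibility depends only on advance choices and popped entries, all of which are in the history. The entry $u=X_{v,c_v+1}$ has not been inspected, so it is independent of both the history and $F$. The pair $(F,u)$ therefore takes the value $(f,u)$ with conditional probability proportional to $W(f)P(v,u)$.

*No cycle is closed.* The map $(f,u)\mapsto f'=f\cup\{v\to u\}$ is a bijection from pairs with $u$ outside the tree of $v$ to forests directed toward $R\setminus\{v\}$. It satisfies $W(f)P(v,u)=W(f')$.

*A given cycle $C=(v\to u_1\to\dots\to u_k\to v)$ is closed.* Then $f$ contains the path $u_1\to\dots\to u_k\to v$. Deleting the arrows of this path is a bijection from such forests to the forests $f'$ directed toward $R\cup\{u_1,\dots,u_k\}$. Indeed, restoring the path cannot create a cycle, since it leads to the root $v$. Here $W(f)P(v,u_1)=W(C)W(f')$, and $W(C)$ is fixed by the new history.

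In both cases the new conditional law is proportional to $W(f')$. This completes the induction. The statement at a stopping time follows by conditioning on its value.

Since $W(f)=\prod_{e\in f}w_e\big/\prod_{a\notin R}d_a$, this law is that of a random spanning tree of $G/R$. The formula for $h_v$ follows from (W) applied to $G/R$, because loop erasure keeps the edge by which the walk first enters $R$. ∎

**Proof of Lemma 2.3.** The stars of $G/R$ are sums of stars of $G$. By (D) and Lemma 2.2, for each value of $R$ we can couple the conditional law of $F$ with the random spanning tree law of $G$ so that $F\subseteq T$. Given the whole run, draw $T$ from this coupling conditionally on $(R,F)$. Then $T$ has the correct law. Finally, $|T|=n-1$ and $|F|=n-|R|$. ∎

## B Results for capped stacks (Section 4)

**Proof of Lemma 4.1.** Run the algorithm with cap $\ell$ at $v$, always choosing the smallest eligible node. Condition on a final history in which $A_\ell$ holds. This history determines $\alpha=\alpha_v$ and $m=m_\ell$. We have $m>0$, because $v$ has more than $q$ neighbors.

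Continue the run in *trials*. In each trial, $v$ draws one more entry.

- If the arrow leaves the current tree of $v$, stop and declare an *escape*.
- Otherwise it closes a cycle, which is popped. If its value is new to the stack of $v$, stop and declare a *failure*.
- If it was popped and its value is old, run all other eligible nodes to completion and start another trial.

Until a failure occurs, the popped entries of $v$ take only $\ell$ distinct values. All these steps are therefore legal for cap $\ell+1$. After an escape, $v$ is not a root and no node is eligible. By Lemma 2.1, an escape implies that $A_{\ell+1}$ does not hold.

The other roots of the original output have used up their depths, so they remain roots. At the start of each trial, the root set thus contains the original one. Enlarging the root set can only decrease $h_v$. By Lemma 2.2, each trial is an escape with conditional probability at least $\alpha$. It is a failure with conditional probability at most $m$.

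A new value always ends the trials, so their number $J$ has finite mean. Summing over trials gives
$$\Pr(\text{escape})\ge\alpha\,\mathbb EJ,\qquad\Pr(\text{failure})\le m\,\mathbb EJ .$$
These probabilities add to one, so $\Pr(\text{escape})\ge\alpha/(\alpha+m)$. Average over histories and use $A_{\ell+1}\subseteq A_\ell$. ∎

**Proof of Lemma 4.2.** Put $\mu=q-2s>0$. Since $v$ has more than $q$ neighbors, there is a deterministic $t>0$ such that the numbers $x_u=tP(v,u)$ satisfy
$$\sum_u(1-e^{-x_u})=\mu .$$

*The escape probability.* On $A_\ell$, using $x\ge1-e^{-x}$ and $0\le h_v\le1$,
$$t\alpha_v=\sum_ux_u\big(1-h_v(u)\big)\ge\sum_u(1-e^{-x_u})\big(1-h_v(u)\big)\ge\mu-\sigma_v. \tag{2}$$

*The unseen mass.* Let the entries of the stack of $v$ arrive at the times of an independent unit-rate Poisson process. Each neighbor $u$ then appears by time $t$ independently, with probability $1-e^{-x_u}$. Let $Z$ be the number of neighbors that have appeared, and let $Y$ be the sum of $x_u$ over those that have not.

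We have $\mathbb EZ=\mu$, so Bernstein's inequality gives
$$\Pr(Z\ge q-s)\le\exp\Big(-\frac{s^2}{2(\mu+s/3)}\Big)\le e^{-s^2/(2q)}\le q^{-2}.$$
Applying $z-z^2\le(1-z^2)/2$ with $z=e^{-x_u/2}$ gives
$$\mathbb Ee^{Y/2}=\prod_u\big(1+e^{-x_u/2}-e^{-x_u}\big)\le e^{\mu/2}.$$
Hence $\Pr(Y>2q)\le e^{-q/2}\le q^{-2}$.

If $Z<q-s\le\ell$, every neighbor that has appeared is among the first $\ell$ distinct values, and so $tm_\ell\le Y$. Therefore
$$\Pr(tm_\ell>2q)\le2q^{-2}. \tag{3}$$

*Combining the bounds.* Suppose that $A_\ell$ holds, $tm_\ell\le2q$ and $\sigma_v<\mu$. By (2),
$$\frac{\alpha_v}{\alpha_v+m_\ell}\ge\frac{\mu-\sigma_v}{\mu-\sigma_v+2q}\ge\frac{\mu-\sigma_v}{3q}.$$
Since $\mu-\sigma_v\le q$ always, it follows that everywhere on $A_\ell$,
$$\mu-\sigma_v\le3q\,\frac{\alpha_v}{\alpha_v+m_\ell}+q\,\mathbf 1_{\{tm_\ell>2q\}}.$$
Multiply by $\mathbf 1_{A_\ell}$ and take expectations. By Lemma 2.2, $\mathbb E[\mathbf 1_{A_\ell}\sigma_v]=\mathbb E[\mathbf 1_{A_\ell}|F_v|]$. Lemma 4.1 and (3) bound the right-hand side. ∎

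## C Spanning tree results (Section 3)

**Proof of Theorem 3.1.** We use Algorithm 2. It reads only entries supplied by the subsample, and Lemma 2.3 provides the coupling. It remains to bound $\mathbb E|R|-1$.

Fix an influencer $v\ne1$. Its cap is independent of the stacks and of the other caps, so $\Pr(v\in R)=\sum_\ell\pi_\ell a_\ell$. The cap distribution satisfies
$$\pi_{q-s}\le e^{-\theta s}\le q^{-2},\qquad \pi_\ell-\pi_{\ell-1}=(1-e^{-\theta})\pi_\ell\le\theta\pi_\ell\quad(q-s<\ell\le q).$$
Summation by parts gives
$$\sum_{\ell=q-s}^q\pi_\ell(a_\ell-a_{\ell+1})\le\pi_{q-s}+\sum_{\ell=q-s+1}^q(\pi_\ell-\pi_{\ell-1})a_\ell\le q^{-2}+\theta\Pr(v\in R).$$
Averaging Lemma 4.2 with the weights $\pi_\ell$ now yields
$$(q-2s)\Pr(v\in R)-\mathbb E\big[\mathbf 1_{v\in R}|F_v|\big]\le3q\theta\Pr(v\in R)+\frac5q .$$
Since $3q\theta=3s/2$, this is (1).

Every root other than node 1 is an influencer, and the sets $F_v$ are disjoint. Summing (1) over these influencers gives
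$$\mathbb E|R|-1\le\frac{n(1+5/q)}{q-7s/2}\le\frac n{q-4s},$$
where the last step uses $s\ge10$. ∎

**Proof of Proposition 3.2.** Split the nodes into $\lfloor n/(q+1)\rfloor$ unit-weight cliques, each with at least $q+1$ nodes. Join the cliques in a chain by bridges of weight $\eta$. Every spanning tree contains all the bridges. Each node has at least $q$ neighbors in its own clique, so the probability that some bridge is listed tends to zero with $\eta$.

The unweighted example is due to Holm et al. (2019). Take a path on $\lfloor n/(2q)\rfloor$ nodes, and attach the remaining nodes as leaves, at least $2q-1$ to each. Every path node has degree at least $2q$, so each path edge is unlisted with probability at least $1/4$. ∎

**Proof of Theorem 3.3.** Let $L_v=q$ for influencers and $L_v=q^3$ for other nodes. Run Algorithm 1 with $\tau_1=0$ and, for $v\ne1$, independent depths $\tau_v$ uniform on $\{0,\dots,L_v-1\}$. The subsample supplies every entry that is read, and Lemma 2.3 provides the coupling.

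Fix $v\ne1$, and let $B_j$ be the event that $v$ ends as a root when $\tau_v=j$. These events decrease in $j$. On $B_j$, one further arrow from $v$ leaves its tree with conditional probability $\alpha_v$, and then $B_{j+1}$ fails. Thus $\mathbb E[\mathbf 1_{B_j}\alpha_v]\le\Pr(B_j)-\Pr(B_{j+1})$. Averaging over $j$ gives
$$\mathbb E[\mathbf 1_{v\in R}\,\alpha_v]\le1/L_v. \tag{4}$$

If $v$ is an influencer, then $P(v,u)\le1/q$ for all $u$, so $\alpha_v\ge1-\sigma_v/q$. By (4),
$$\Pr(v\in R)\le\frac1q+\frac1q\,\mathbb E\big[\mathbf 1_{v\in R}|F_v|\big].$$

Suppose that $v$ is not an influencer. Call a root *remote* if every other root is at graph distance more than $q$ from it. The quantity $d_v\alpha_v$ is the effective conductance between $v$ and $R\setminus\{v\}$. If $v$ is not remote, this conductance is at least $1/q$, and so $\alpha_v\ge q^{-2}$. By (4), $v$ is a non-remote root with probability at most $1/q$.

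The balls of radius $\lfloor q/2\rfloor$ around remote roots other than node 1 are disjoint. Each contains at least $q/2$ nodes, along a shortest path toward node 1. There are therefore at most $2n/q$ such roots. Adding the bounds gives $\mathbb E|R|-1\le n/q+n/q+2n/q$.

For the running time, choose nodes in Wilson's order. Extend one directed path from its head, erasing cycles as they appear. Freeze the path when it reaches a frozen node or a node that has used up its depth, and then start a new path. Frozen arrows are never popped. Each entry is generated once and erased at most once, at constant cost, and there are at most $nq^3$ entries. ∎

## D Online learning results (Section 5)

**Proof of Corollary 5.1.** The first two claims follow from $F\subseteq T$ and Kirchhoff's formula. By (D), the edge indicators of $T$ are pairwise negatively correlated, so $\mathrm{cut}_T(y)$ has variance at most $\Phi(y)$. The last claim then follows from $0\le\mathrm{cut}_T(y)-\mathrm{cut}_F(y)\le|T\setminus F|$. ∎

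**Proof of Theorem 5.2.** Since $p(1-p)\le1/4$,
$$\tfrac12\log_2\tfrac1p+\tfrac12\log_2\tfrac1{1-p}\ge1 .$$
So for either value of the true label, the probability of a mistake is at most $\frac12\log_2(1/p')$, where $p'$ is the posterior probability of that value. In any order, the numbers $p'$ multiply to $\nu(y)$. Given $F$, the expected number of mistakes is therefore at most $\frac12\log_2(1/\nu(y))$.

Let $k=\mathrm{cut}_F(y)$ and $g(x)=x\log_2(en/x)+2\log_2(x+2)$. Then
$$\log_2\frac1{\nu(y)}\le|R|+\log_2\binom nk+\log_2\big((k+1)(k+2)\big)\le|R|+g(k).$$
The function $g$ is concave and increasing on $[0,n]$. Also $\mathbb Ek\le\Phi$ and $\mathbb E|R|=1+\delta$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 5.3.** Put
$$b=\Big\lfloor\frac n{q+1}\Big\rfloor\ge2,\qquad k=\lfloor K\rfloor-2,\qquad j=\Big\lfloor\log_2\min\Big\{q,\frac n{8K}\Big\}\Big\rfloor\ge0 .$$
We construct a random instance with a small parameter $\eta>0$.

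*The graph.* Split the nodes into $b$ fixed blocks, each with at least $q+1$ nodes. Each block is a clique in which a fixed Hamiltonian path has edges of weight 1, and all other edges have weight $\eta$.

Give block 1 the sign $+1$, block $b$ the sign $-1$, and the others independent fair signs. Arrange the blocks in a sequence from block 1 to block $b$, with all positive blocks first. Join the first nodes of consecutive blocks by *links* of weight $\eta^2$. The weighted degrees do not depend on the signs.

*The labeling.* Fix $k$ edge-disjoint segments of the block paths, each with $2^j$ edges. This is possible because
$$b\lfloor q/2^j\rfloor\ge\frac{bq}{2^{j+1}}\ge\frac n{8\cdot2^j}\ge K,$$
where we used $bq\ge n/4$. In each segment, independently mark one uniform edge. Label the first node of each block with its sign, and let the label change along the path exactly at the marked edges.

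Exactly one link is cut. As $\eta\to0$, the random spanning tree equals the union of the paths and links with probability tending to one. Hence $\Phi(y)\to k+1$, and for small $\eta$ every instance has $\Phi(y)\le K$.

*The order.* First present the first node of each block. Then perform a binary search for the marked edge in each segment: present the middle node, and continue in the half that contains the mark. Finally present the remaining nodes. Given the previously revealed labels, the current label is a fair sign in $b-2+kj$ of these rounds.

The probability of any particular subsample that lists no link is the same for all instances. Some link is listed with probability at most $2bq\eta$. Up to this probability, the subsample can therefore be coupled to one that is independent of the signs and marks. Every learner makes at least $\frac12(b-2+kj)-2nbq\eta$ mistakes in expectation. Letting $\eta\to0$ proves the lower bound.

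*Asymptotics.* Theorems 3.1 and 5.2 give the asymptotic upper bound. The lower bound just proved is
$$\Big(\frac12+o(1)\Big)\Big(K\log_2\min\Big\{q,\frac nK\Big\}+\frac nq\Big).$$
It remains to consider $x=Kq/n<1$. In this case, replacing the minimum by $n/K$ adds
$$K\log_2(1/x)=\frac nq\,x\log_2(1/x).$$
If $x\le1/\log_2q$, this is $o(n/q)$. Otherwise it is at most $K\log_2\log_2q$, which is $o(K\log_2(n/K))$ because $n/K>q$. The two bounds therefore agree to first order. ∎
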